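# An Almost-Linear-Time Approximation Scheme for Structured Cardinality Penalized Problems on Grids of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global minimization of an arbitrary nonnegative separable loss plus an $\ell_0$ penalty on the discrete gradient. The classical guarantee for this problem is a factor of $2$. We prove that a factor of $1+\varepsilon$ is attainable in polynomial time on grids of every fixed dimension. The result holds for every penalty given by a metric of bounded aspect ratio, including the capped-$\ell_1$ penalty on integer gray levels, and it allows nonuniform weights and wider stencils. For a fixed number of gray levels and a grid with comparable sides, the randomized running time is almost linear in the number of pixels. The proof rests on a structural property of minimizers: up to errors that are summable over all scales, each interface can either be recovered from the losses by region growing or be replaced by a minimum cut.

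## 1. Introduction

Let $\Omega\subset\mathbb Z^d$ be a box of $n$ pixels, let $D$ be its first-order difference matrix, and let $\lambda_0>0$. We study the problem

$$\min_{x}\ \sum_{i\in\Omega}f_i(x_i)+\lambda_0\|Dx\|_0, \tag{SCP}$$

where the losses $f_i\ge0$ need not be smooth or convex. With squared losses, (SCP) defines the proximal operator of $\|D\cdot\|_0$. Absolute losses model impulse noise, vanishing losses model missing pixels, and segmentation and stereo matching produce losses with no structure at all. We also consider the capped-$\ell_1$ relaxation

$$\min_x\ \sum_{i\in\Omega}f_i(x_i)+\lambda_0\sum_e\min\{1,|(Dx)_e|/\nu\}. \tag{SCP$_{\rm R}$}$$

Over a finite set $\mathcal L$ of $L\ge2$ values, called labels, both problems take the form

$$F^*:=\min_{x\in\mathcal L^\Omega}F(x),\qquad F(x)=\sum_i f_i(x_i)+\sum_{\{i,j\}}w_{ij}\,\phi(x_i,x_j), \tag{P}$$

where $\phi$ is a metric on $\mathcal L$.

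Bian, Tao and Wu [6] treat the model $f(Ax)+\lambda_0\|Dx\|_0$ with a nonsmooth convex $f$. Because no efficient proximal operator is available beyond cases such as $d=1$ [16], they pass to an exact relaxation and design an ADMM that converges to a strong local minimizer. Their equivalence theory requires $D$ to have full row rank, which fails for images, and it does not compare the value of the limit with the global minimum. For a general $A$, the model contains sparse regression, so no constant factor is attainable unless $\mathrm P=\mathrm{NP}$ [2]. We therefore ask how close to the global minimum one can come when the loss is separable.

Problem (P) with two labels is solved by one minimum cut [15], while the general problem is NP-hard [7]. For the $\ell_0$ penalty, the expansion algorithm of Boykov, Veksler and Zabih [7] and the linear program of Kleinberg and Tardos [18] achieve the factor $2$. Fan and Guan [13] derived statistical guarantees from the former. For the capped-$\ell_1$ penalty, Chekuri et al. [10] obtained the factor $2+\sqrt2$. On general graphs, the factor $2$ for the $\ell_0$ penalty is optimal under the unique games conjecture [19].

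Approximation schemes exist for related problems. Bateni et al. [5] gave one for multiway cut in planar graphs, where the only losses are those that fix single terminal vertices. The decomposition methods in [14, 17] incur an error proportional to the total weight of the graph. Such an error can far exceed $F^*$, since a piecewise-constant image may have only $O(n^{1-1/d})$ jumps.

A natural approach to (P) is Arora's dynamic program over a shifted quadtree [3]. The obstacle is that an interface can be rough at every scale. A description of bounded length then causes a loss at each of the $\log n$ levels, and a sufficiently accurate description has too many possible values in high dimension. Our algorithm guesses only a bounded amount of information per cube and reads the fine position of the interface from the losses.

The contributions of this paper are as follows.

- We construct, for each dyadic cube, a list of labelings whose length is independent of $n$. These lists approximate a minimizer with errors that are summable over all scales (Proposition 3.7). The exceptions are cubes in which both adjacent labels are nearly free of charge, and there a minimum cut suffices.
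- We obtain a $(1+\varepsilon)$-approximation for (P) in time $L^{\operatorname{poly}(1/\varepsilon)}N^{d+o(1)}$, where $N$ is the longest side of $\Omega$ (Theorem 3.9). This holds for every fixed $d$, arbitrary nonnegative losses, and every metric of bounded aspect ratio.

Several ingredients are borrowed. The removal of dense regions follows Bartal, Gottlieb and Krauthgamer [4]. The lists use a multiscale form of seeded region growing [1]. Summing non-monotonicity along lines over scales is an idea of Cheeger, Kleiner and Naor [9], and our packing estimates are in the style of David and Semmes [12].

Section 2 reduces (P) to instances of bounded cost density. Section 3 presents and analyzes the algorithm. Section 4 applies the result to denoising models, and Section 5 concludes.

**Notations.** Cubes are axis-parallel unions of pixels, and pixel $i$ is identified with $i+[0,1)^d$. We write $|\cdot|$ for volume, $\ell(Q)$ for the side of $Q$, and $kQ$ for the concentric cube of side $k\ell(Q)$. Let $B(p,r)=p+[-r,r]^d$. A *jump* is a pair of nearest neighbors with different labels. For a set $W$ of pixels, $F_W(y)$ is the sum of the terms of $F(y)$ that involve only pixels of $W$, and $J_W(y)$ is the number of jumps in $W$. The positive constants $C,c$ depend only on $d$ and the parameter $\kappa$ below. We take $\varepsilon$ sufficiently small in terms of $d$ and $\kappa$.

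## 2. From the original problem to sparse periodic instances

### 2.1. Preliminaries

The following assumption is in force throughout. It implies $J_W\le F_W$.

**Assumption 2.1.** The losses are nonnegative, and there is an integer $\kappa\geq1$ such that:

- (i) $\phi$ is a metric with $1\le\phi(\alpha,\beta)\le\kappa$ for $\alpha\ne\beta$;
- (ii) $0\le w_{ij}\le\kappa$, with $w_{ij}\ge1$ if $\|i-j\|_1=1$ and $w_{ij}=0$ if $\|i-j\|_\infty>\kappa$.

We need two standard facts.

**Lemma 2.2.** Every labeling $y$ of a cube $W$ satisfies $\min_\alpha|\{y\ne\alpha\}|\le\ell(W)J_W(y)$.

*Proof.* Join each ordered pair of pixels by the path that corrects the coordinates one at a time. An edge lies on at most $\ell(W)^{d+1}$ of these paths. Hence at most $\ell(W)^{d+1}J_W(y)$ ordered pairs have different labels. Now average over the first pixel. ∎

**Lemma 2.3** (cf. [7]). Suppose that all values of $F$ are multiples of $1/u$ and are at most $u$. Then $O(L^2\log u)$ minimum cuts yield a labeling $y$ with $F(y)\le2\kappa F^*$. The same holds on any set of pixels.

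*Proof.* An $\alpha$-expansion changes an arbitrary set of pixels to $\alpha$. Since $\phi$ is a metric, the best $\alpha$-expansion is found by one minimum cut [7]. Let $x$ be a minimizer, and let $y^{(\alpha)}$ be obtained from $y$ by assigning $\alpha$ to $\{x=\alpha\}$. Term by term,

$$\sum_\alpha\big(F(y^{(\alpha)})-F(y)\big)\le2\kappa F^*-F(y).$$

So the best expansion multiplies a positive excess $F(y)-2\kappa F^*$ by at most $1-1/L$. After $O(L\log u)$ rounds the excess is below $1/u$, and thus nonpositive. ∎

We call the output of Lemma 2.3 an *approximate minimizer*.

### 2.2. Reduction to sparse periodic instances

**Definition 2.4.** A *periodic instance* is problem (P) on a torus $\mathbb T=(\mathbb Z/T\mathbb Z)^d$, where $T\ge4$ is a power of two. For a minimizer $x$, put

$$\mu(W)=\sum_{i\in W}\Big(f_i(x_i)+\sum_jw_{ij}\phi(x_i,x_j)\Big).$$

The instance is *$M$-sparse* if $\mu(Q)\le M\ell(Q)^{d-1}$ for every minimizer and every dyadic cube $Q$.

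Note that $F_W(x)\le\mu(W)$ and $\mu(\mathbb T)\le2F^*$. In an $M$-sparse instance, every cube $W$ satisfies $\mu(W)\le CM\ell(W)^{d-1}$.

Let $N'$ be the least power of two with $N'\ge dN/\varepsilon$, and let $n'=(N')^d$.

**Proposition 2.5.** Problem (P) reduces to $M$-sparse periodic instances with $M\le C/\varepsilon$ and total size $O(n'\log n')$. Solutions of these instances with expected ratio $1+O(\varepsilon)$ give a solution of (P) with expected ratio $1+O(\varepsilon)$.

*Proof.* *Normalization.* Subtract $\min f_i$ from $f_i$, which only strengthens a ratio guarantee. Cap the losses at a constant exceeding the largest total cost of the edges at a pixel. This is harmless, since a pixel that pays the cap can profitably switch to a label of zero loss.

We compare the final output with the best constant labeling, so we may assume $F^*\ge1$. Round the losses, weights and distances up to multiples of $1/n'$. This preserves Assumption 2.1 and changes $F$ by at most $Cn/n'\le C\varepsilon F^*$. All uses of Lemma 2.3 below then have $u=(n')^{O(1)}$.

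Tile a cube of side $N'$ with mirror copies of $\Omega$, truncated at the far faces. Join neighboring pixels of different copies with weight $1$. If there are $m$ complete copies, there are at most $(1+C\varepsilon)m$ copies in all. The mirrored minimizer therefore costs at most $(1+C\varepsilon)mF^*$. Conversely, the cheapest complete copy in any labeling costs at most $1/m$ of the total. So we may assume that $\Omega$ is this cube.

*Removal of dense cubes.* Process the dyadic cubes $Q$ in order of increasing side. Compute an approximate minimizer of the current instance restricted to $Q$. If its value exceeds $\ell(Q)^{d-1}/\varepsilon$, record this restriction as a *piece* and set all losses in $Q$ to zero. A single pixel is never recorded. The instance left at the end is also a piece.

Let $S$ be the sum of $\ell(Q)^{d-1}$ over the recorded cubes, and let $V$ be the sum of the optimal values of all pieces. Filling a recorded cube with one label costs at most $C\ell(Q)^{d-1}$. Hence

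$$\frac{S}{2\kappa\varepsilon}\le V\le F^*+CS,$$

which gives $S\le C\varepsilon F^*$. Given labelings of the pieces, write them over one another in the reverse order of recording. The result costs at most their total plus $CS$.

*Sparsity.* Every proper dyadic subcube $Q$ of a piece has optimal value at most $\ell(Q)^{d-1}/\varepsilon$. Joining solutions on the children gives the same bound, up to a factor $C$, for the piece itself.

Form a torus from $2^d$ mirror copies of each piece. This multiplies the optimal value by exactly $2^d$, and taking the cheapest copy preserves the ratio. Finally, compare a minimizer on the torus with the labeling obtained by optimizing $F_Q$ on a dyadic cube $Q$. This gives $\mu(Q)\le C\ell(Q)^{d-1}/\varepsilon$. ∎

## 3. A seeded multiscale graph cut algorithm

Fix an $M$-sparse periodic instance with $M\le C/\varepsilon$. Let $K$ be the power of two in $[\varepsilon^{-2},2\varepsilon^{-2})$, and set

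$$\theta=K^{-2d-1},\qquad H=K^{2d+3}.$$

Unless stated otherwise, $Q$ and $q$ denote dyadic cubes of side at most $T/H$. The dilates used below therefore do not wrap around the torus.

### 3.1. The algorithm

**Definition 3.1.** A cube $q$ of side $r$ is *$\alpha$-light* if the computed approximate minimizer of

$$F_{7q}(y)+r^{-1}|\{i\in7q:y_i\ne\alpha\}| \tag{3.1}$$

has value at most $\varepsilon^4r^{d-1}$. An *$\alpha$-chain* is a sequence of $\alpha$-light cubes such that:

- the closures of consecutive cubes intersect;
- at each step the side stays the same or is halved;
- each side occurs at most $3dK$ times.

The *list* of $Q$ contains all constant labelings of $Q$. In particular, the list of a pixel contains every label. If $\ell(Q)\ge K$, the list also has one member for each pair of labels $(\alpha,\beta)$ and each set $\mathcal S$ of dyadic cubes of side $\ell(Q)/K$ in $3Q$. This member equals $\alpha$ on the pixels covered by $\alpha$-chains that start in $\mathcal S$ and stay in $3Q$, and equals $\beta$ elsewhere. Each list has at most $L+L^22^{(3K)^d}$ members.

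The dynamic program uses a second system of cubes. *Blocks* are the dyadic cubes of all sides, including $\mathbb T$, translated by a common vector $(t,\dots,t)$. A *template* of a block $P$ is a labeling of $P$ that agrees with a list member on each untranslated dyadic cube of side $\max\{1,\ell(P)/H\}$. Define

$$\operatorname{bd}_P(y,z)=\sum_{i\in P,\ j\notin P}w_{ij}\phi(y_i,z_i),\qquad G_P(y;z)=F_P(y)+\operatorname{bd}_P(y,z).$$

Let $G^0_P$ be $G_P$ with the losses omitted. Identifying a label with a constant labeling, put $g_P(\alpha)=\min_yG_P(y;\alpha)$. Let $\partial P$ be the set of pixels of $P$ within $\ell_\infty$-distance $\kappa$ of its complement. Then $\operatorname{bd}_P(y,z)\le C|\partial P\cap\{y\ne z\}|$.

For $\alpha\ne\beta$, the *$(\alpha,\beta)$-fusion* for $(P,z)$ is built as follows. Compute approximate minimizers $y^\alpha$ of $G_P(\cdot;\alpha)$ and $y^\beta$ of $G_P(\cdot;\beta)$. By a minimum cut, compute an exact minimizer $u$ of $G_P^0(\cdot;z)$ over $\{\alpha,\beta\}^P$. The fusion equals $y^\alpha$ on $I=\{y^\alpha\ne\alpha\}\cup\{y^\beta\ne\beta\}$ and equals $u$ elsewhere.

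> **Algorithm 1** (seeded multiscale graph cuts).
>
> **Step 1.** Determine the light cubes and construct the lists.
>
> **Step 2.** Draw $t$ uniformly from $\{0,\dots,T-1\}$ and form the blocks.
>
> **Step 3.** Process the blocks $P$ in order of increasing side. For each template $z$ of $P$, store a labeling $Y(P,z)$ that minimizes $G_P(\cdot;z)$ among these candidates:
> - all labels, if $P$ is a pixel;
> - all concatenations of stored labelings, one for each child of $P$, otherwise;
> - all fusions for $(P,z)$.
>
> **Step 4.** Return $Y(\mathbb T,z)$ for any template $z$.

For the analysis, fix a minimizer $x$ and write $U_\alpha=\{x=\alpha\}$.

**Lemma 3.2.** The $(\alpha,\beta)$-fusion $\hat y$ satisfies

$$G_P(\hat y;z)\le G_P(x;z)+C\big(g_P(\alpha)+g_P(\beta)+|\partial P\setminus(U_\alpha\cup U_\beta)|\big).$$

*Proof.* Each $\hat y_i$ belongs to $\{y^\alpha_i,y^\beta_i\}$. Edges inside $I$ cost the same as in $y^\alpha$. Edges and boundary terms that avoid $I$ cost the same as in $u$. An edge with exactly one end in $I$, or a boundary term at a pixel of $I$, costs at least its weight in $G_P(y^\alpha;\alpha)$ or $G_P(y^\beta;\beta)$. Therefore

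$$G_P(\hat y;z)\le G_P^0(u;z)+\kappa\big(G_P(y^\alpha;\alpha)+G_P(y^\beta;\beta)\big).$$

Draw $\tau$ uniformly from $(0,\phi(\alpha,\beta))$. Set $u'_i=\alpha$ if $\phi(x_i,\alpha)<\tau$, and $u'_i=\beta$ otherwise. Then $u'=x$ on $U_\alpha\cup U_\beta$, and

$$\mathbb E\,\phi(u_i',u_j')\le|\phi(x_i,\alpha)-\phi(x_j,\alpha)|\le\phi(x_i,x_j).$$

Thus $G^0_P(u;z)\le\mathbb E\,G^0_P(u';z)\le G_P(x;z)+C|\partial P\setminus(U_\alpha\cup U_\beta)|$. Lemma 2.3 completes the proof. ∎

### 3.2. Multiscale structure of a minimizer

Regard $x$ as a periodic function on $\mathbb R^d$, and let $\Sigma$ be the union of the closed unit facets across which it jumps. Call $(p,v)$ *enclosed* if both segments $[p-v,p]$ and $[p,p+v]$ meet $\Sigma$. With $\Lambda=100d$ and $v$ uniform in $B(0,\Lambda)$, define

$$\gamma_r(p)=\Pr[(p,rv)\text{ is enclosed}],\qquad Z_r=\{p:\gamma_r(p)>1/10\}.$$

Both are nondecreasing in $r$. Sums over scales run over powers of two, and integrals without a stated domain are over one period.

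**Lemma 3.3.** The following statements hold.

- (i) $\sum_r r^{-1}\int\gamma_r\le CF^*$, and hence $\sum_r|Z_r|/r\le CF^*$.
- (ii) If $p\notin Z_r$ and $R\le\Lambda r$, then $|U_{x(p)}\cap B(p,R)|\ge0.45(2R)^d$.
- (iii) At most two labels occur in $13Q\setminus Z_{\ell(Q)}$.

*Proof.* (i) Fix $v$. Let $t^\pm(p)$ be the first times at which the rays from $p$ in the directions $\pm v$ meet $\Sigma$. The sum of $1/r$ over the scales at which $(p,rv)$ is enclosed is at most $4/(t^++t^-)$.

Write $p=b+tv$, where $b\in\Sigma$ and $0<t<\tau(b)$, and $\tau(b)$ is the time from $b$ to the next hit. Then $t^++t^-=\tau(b)$, and the Jacobian is at most $\|v\|_\infty$. It follows that

$$\int\frac{dp}{t^++t^-}\le\|v\|_\infty J_{\mathbb T}(x)\le\Lambda F^*.$$

Now average over $v$.

(ii) If $(p,v)$ is not enclosed, then $x(p+v)=x(p)$ or $x(p-v)=x(p)$. This holds for at least $90\%$ of the vectors $v\in B(0,R)$, and the two alternatives are equally likely.

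(iii) Let $\ell=\ell(Q)$. By (ii), three such labels would occupy volume at least $1.35(2\Lambda\ell)^d$ in a cube of side $(2\Lambda+13)\ell$. This is impossible, since $(1+13/(200d))^d<1.35$. ∎

**Definition 3.4.** A dyadic cube $Q$ of side at most $8T/H$ is *$\alpha$-pure* if $|5Q\setminus U_\alpha|\le|Q|/4$. It is *mixed* if it is not $\alpha$-pure for any $\alpha$. A mixed cube $Q$ of side $\ell\le T/H$ is *bad* if at least one of the following holds, and *good* otherwise:

- (B1) $\ell<K$;
- (B2) $\int_{13Q}\gamma_{8\ell}>\theta\ell^d$;
- (B3) some pure cube $q\subset5Q$ of side $\ell/K$ has $\mu(q)>\varepsilon^5\ell(q)^{d-1}$.

Lemmas 3.3(ii) and 2.2 give, respectively,

$$Q\text{ is }\alpha\text{-pure}\ \Longrightarrow\ 3Q\setminus U_\alpha\subset Z_{\ell(Q)}, \tag{3.2}$$

$$Q\text{ is mixed}\ \Longrightarrow\ \mu(5Q)\ge J_{5Q}(x)\ge\ell(Q)^{d-1}/20. \tag{3.3}$$

If (B2) fails, then

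$$|13Q\cap Z_{8\ell}|\le10\theta\ell^d<|Q|/4. \tag{3.4}$$

By (3.4) and Lemma 3.3(iii), exactly two labels occur in $13Q\setminus Z_\ell$ when $Q$ is good. We call them the *main labels* of $Q$.

**Lemma 3.5.** $\sum_{Q\text{ bad}}\ell(Q)^{d-1}\le CK^{2d+2}F^*$.

*Proof.* By (3.3), the cubes satisfying (B1) contribute at most $CF^*\log K$. By Lemma 3.3(i), those satisfying (B2) contribute at most $CF^*/\theta$.

Call a mixed cube with a pure parent an *entry*, and a pure cube with a mixed parent an *exit*. If $q$ is an entry of side $r$, then $5q$ lies in the triple of its parent. So (3.2) gives $|5q\cap Z_{2r}|>r^d/4$, and sparsity gives $\mu(q)\le4M|5q\cap Z_{2r}|/r$. Entries and exits alternate among the cubes containing a given pixel. Hence

$$\sum_{q\text{ exit}}\mu(q)\le\mu(\mathbb T)+\sum_{q\text{ entry}}\mu(q)\le CMF^*. \tag{3.5}$$

Let $Q$, of side $\ell$, satisfy only (B3), with witness $q$. Let $\hat q$ be the ancestor of $q$ of side $8\ell$. Then $5Q\subset3\hat q$. If $\hat q$ were pure, (3.2) and (3.4) would make $Q$ pure. So $\hat q$ is mixed, and $q$ lies in an exit of side at most $4K\ell(q)$.

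The witnesses assigned to one exit have $O(\log K)$ possible sides, and those of equal side are disjoint. Each witness serves at most $5^d$ cubes $Q$, and $\ell^{d-1}\le K^{d-1}\varepsilon^{-5}\mu(q)$. By (3.5), these cubes contribute at most

$$CK^{d-1}\varepsilon^{-5}M(\log K)F^*\le CK^{d+3}F^*.$$

The three bounds together prove the lemma. ∎

### 3.3. Accuracy of the lists

We first show that region growing reaches nearly all of $U_\alpha$.

**Lemma 3.6.** Let $Q$ be a good cube of side $\ell$. Suppose that $p\in(Q\cap U_\alpha)\setminus Z_\ell$ lies in no bad subcube of $Q$. Then $p$ is covered by an $\alpha$-chain in $3Q$ that starts at an $\alpha$-pure cube of side $\ell/K$.

*Proof.* Let $Q_s$ be the dyadic cube of side $s$ containing $p$. Let $Q_{s_0}$ be the first pure cube in the sequence $Q_\ell,Q_{\ell/2},\dots$, which exists by (B1). The cubes $Q_s$ with $s_0<s\le\ell$ are good, and $Q_{s_0}$ is $\alpha$-pure by (3.2).

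*Step 1: a pure cube at each scale.* Let $s_0<s\le\ell$, and divide $3Q_s$ into dyadic cubes of side $16s/K$. By (3.3), the mixed ones have total volume at most $C(s/K)\mu(5Q_s)\le C\varepsilon s^d$. By (3.2) and (3.4), the part of $U_\alpha$ in cubes that are pure with another label has volume at most $10\theta s^d$. However, $|U_\alpha\cap3Q_s|\ge0.9s^d$ by Lemma 3.3(ii).

So one of these cubes, say $a_s$, is $\alpha$-pure. Choose a point $p_s\in a_s$. Also set $a_{s_0}=Q_{s_0}$ and $p_{s_0}=p$.

*Step 2: joining consecutive scales.* Fix $s_0<s\le\ell$, and put $r=s/K$ and $v_0=p_{s/2}-p_s$. The cubes $a_s$ and $a_{s/2}$ lie in $3Q_s$ and have side at least $8r$. By (3.2) and (3.4), each of $B(p_s,7r)$ and $B(p_{s/2},7r)$ has volume at most $10\theta s^d$ outside $U_\alpha$.

Let $q$ be a dyadic cube of side $r$ containing a point $p_s+\tau v_0$ with $\tau\in[0,1]$. For $m\in11q$ and $v\in B(v_0,r)$,

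$$m-\tau v\in B(p_s,7r),\qquad m+(1-\tau)v\in B(p_{s/2},7r).$$

If both points have label $\alpha$ and $m$ does not, then $(m,v)$ is enclosed. Since $\|v\|_\infty\le4s$, averaging over $v$ yields

$$|11q\setminus U_\alpha|\le20\theta s^d+(8\Lambda K)^d\int_{13Q_s}\gamma_{8s}\le C\theta K^{2d}r^d\le r^d/4.$$

Thus every dyadic cube of side $r$ in $7q$ is $\alpha$-pure. These cubes lie in $5Q_s$, and (B3) fails for $Q_s$. Hence $\mu(7q)\le7^d\varepsilon^5r^{d-1}$.

The most frequent label in $7q$ is $\alpha$. By Lemma 2.2, the value of (3.1) at $x$ is therefore at most $C\varepsilon^5r^{d-1}$. Lemma 2.3 shows that $q$ is $\alpha$-light.

*Step 3: the chain.* The segment $[p_s,p_{s/2}]\subset3Q_s$ meets at most $3dK$ dyadic cubes of side $s/K$. List them in order, for $s=\ell,\ell/2,\dots,2s_0$. This is the required chain. ∎

A chain may also leave $U_\alpha$. Call $q$ an *$\alpha$-leak* if it is $\alpha$-light and

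$$\min\{|5q\cap U_\alpha|,\ |5q\setminus U_\alpha|\}\ge|q|/4.$$

Go through the $\alpha$-leaks in order of decreasing side, and keep $q$ if $5q$ is disjoint from the fivefold dilates of those already kept. Let $\mathcal V_\alpha$ be the resulting family. Apply Lemma 2.2 to the indicator of $U_\alpha$. Since each jump of $x$ involves two labels, we obtain

$$\sum_\alpha\sum_{q\in\mathcal V_\alpha}\ell(q)^{d-1}\le40F^*. \tag{3.6}$$

Call $Q$ *$\alpha$-free* if $13Q\subset7q$ for some $q\in\mathcal V_\alpha$. Call a good cube *terminal* if it is free for both of its main labels. Let $\operatorname{err}(Q)$ be the least number of pixels at which a member of the list of $Q$ differs from $x$.

**Proposition 3.7.** It holds that

$$\sum_{Q\text{ not terminal}}\frac{\operatorname{err}(Q)}{\ell(Q)}\le CK^{2d+2}F^*.$$

*Proof.* Let $X_\ell$ be the union of the following sets:

- $Z_\ell$;
- the bad cubes of side at most $\ell$;
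- the points within $\ell_\infty$-distance $7dK\ell(q)$ of a cube $q\in\bigcup_\alpha\mathcal V_\alpha$ with $\ell(q)<16\ell$.

Summing geometric series and using Lemma 3.3(i), Lemma 3.5 and (3.6), we get

$$\sum_\ell\frac{|X_\ell|}{\ell}\le CF^*+2\sum_{Q\text{ bad}}\ell(Q)^{d-1}+CK^d\sum_\alpha\sum_{q\in\mathcal V_\alpha}\ell(q)^{d-1}\le CK^{2d+2}F^*.$$

It suffices to prove $\operatorname{err}(Q)\le|Q\cap X_\ell|$ for each nonterminal $Q$ of side $\ell$. This is trivial if $Q$ is bad. If $Q$ is pure, it follows from (3.2) with a constant labeling.

Let $Q$ be good with main labels $\alpha,\beta$, named so that $Q$ is not $\alpha$-free. Take the list member for $(\alpha,\beta)$ whose seed set $\mathcal S$ consists of all $\alpha$-pure cubes of side $\ell/K$ in $3Q$. Let $p\in Q\setminus X_\ell$, so that $x(p)\in\{\alpha,\beta\}$. If $x(p)=\alpha$, this member is correct at $p$ by Lemma 3.6.

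Suppose that $x(p)=\beta$ and that an $\alpha$-chain from $\mathcal S$ in $3Q$ ends in a cube containing $p$. By (3.2), that cube is not $\alpha$-pure. Let $q'$ be the first cube of the chain that is not $\alpha$-pure, and let $q''$ be its predecessor. Since $3q'\subset5q''$,

$$|5q'\cap U_\alpha|\ge(3^d-2^d/4)|q'|\ge|q'|/4.$$

So $q'$ is an $\alpha$-leak. Hence $5q'$ meets $5q$ for some $q\in\mathcal V_\alpha$ with $\ell(q)\ge\ell(q')$.

The rest of the chain stays within distance $6dK\ell(q')$ of $q'$. Thus $p$ is within distance $7dK\ell(q)$ of $q$. As $p\notin X_\ell$, we have $\ell(q)\ge16\ell$. But $5q'\subset5Q$, so $13Q$ meets $5q$ and lies in $7q$. This contradicts the choice of $\alpha$. The list member is therefore correct at $p$. ∎

It remains to treat the terminal cubes. Apply the same greedy selection to them, and call the resulting family $\mathcal T$. The cubes $5Q$ with $Q\in\mathcal T$ are disjoint. Every terminal cube $Q'$ lies in $11Q$ for some $Q\in\mathcal T$ with $\ell(Q)\ge\ell(Q')$. By (3.3),

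$$\sum_{Q\in\mathcal T}\ell(Q)^{d-1}\le20F^*. \tag{3.7}$$

Call $Q\in\mathcal T$ *clean* if, for each of its main labels $\alpha$, some labeling $y$ satisfies

$$F_{13Q}(y)\le\varepsilon\ell(Q)^{d-1},\qquad|13Q\cap\{y\ne\alpha\}|\le\varepsilon|13Q|. \tag{3.8}$$

**Lemma 3.8.** The sum of $\ell(Q)^{d-1}$ over the cubes of $\mathcal T$ that are not clean is at most $C\varepsilon^2F^*$.

*Proof.* Fix $q\in\mathcal V_\alpha$, and let $y$ be the labeling of $7q$ certifying that $q$ is $\alpha$-light. Consider the cubes $Q\in\mathcal T$ with $13Q\subset7q$ for which $y$ violates (3.8). We claim that each of them admits a cube $W$ with

$$13Q\subset W\subset7q,\qquad F_W(y)\ge c\varepsilon\ell(W)^{d-1}.$$

If the first inequality of (3.8) fails, take $W=13Q$. Otherwise, choose nested cubes from $13Q$ to $7q$ whose sides at most double at each step. The fraction of pixels with $y\ne\alpha$ exceeds $\varepsilon$ in the first cube and is at most $\varepsilon^4$ in the last. Let $W$ be the last cube in which it exceeds $\varepsilon$. There it is at most $2^d\varepsilon\le1/2$, and Lemma 2.2, applied to the indicator of $\{y=\alpha\}$, proves the claim.

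Select disjoint cubes $W$ whose triples cover all the cubes $W$. By sparsity, the union of the cubes $13Q$ under consideration has $\mu$-measure at most

$$CM\varepsilon^{-1}F_{7q}(y)\le C\varepsilon^2\ell(q)^{d-1}.$$

The cubes $5Q$ are disjoint and satisfy (3.3). So the sum of their values $\ell(Q)^{d-1}$ is at most $C\varepsilon^2\ell(q)^{d-1}$.

A terminal cube is free for both main labels. Hence every cube of $\mathcal T$ that is not clean is counted for some $\alpha$ and $q$. The result follows from (3.6). ∎

### 3.4. Approximation ratio and running time

**Theorem 3.9.** Fix $d$ and $\kappa$, and suppose that Assumption 2.1 holds. For every $\varepsilon\in(0,1)$, a randomized algorithm computes a labeling $\hat x$ for (P) with

$$\mathbb E\,F(\hat x)\le(1+\varepsilon)F^*.$$

After the input is read and rounded, its running time is $L^{(C/\varepsilon)^{O(d^2)}}N^{d+o(1)}$. A deterministic algorithm attains the same ratio with an additional factor $N$ in the running time.

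*Proof.* By Proposition 2.5 and a rescaling of $\varepsilon$, the ratio follows once Algorithm 1 is shown to have expected ratio $1+O(\varepsilon)$.

*The recursion.* On each dyadic cube, fix a list member closest to $x$. These choices do not depend on $t$, and they determine a template $z_P$ for every block. Put

$$\Delta(P)=G_P(Y(P,z_P);z_P)-G_P(x;z_P).$$

Then $\Delta(P)\le0$ for a pixel, and $\Delta(\mathbb T)$ is the excess cost of the output.

Let $y$ concatenate the labelings $Y(P',z_{P'})$ over the children $P'$ of $P$. The triangle inequality gives

$$\Delta(P)\le\sum_{P'}\big[F_{P'}(y)-F_{P'}(x)+\operatorname{bd}_{P'}(y,x)\big]\le\sum_{P'}\big[\Delta(P')+2\operatorname{bd}_{P'}(x,z_{P'})\big].$$

Call $P$ *final* if it meets $11Q$ for some $Q\in\mathcal T$ with $\ell(Q)=\ell(P)$. In that case $P\subset13Q$. Unroll the recursion from $\mathbb T$, stopping at final blocks and at pixels. We obtain

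$$\Delta(\mathbb T)\le2\sum_{P\text{ visited}}\operatorname{bd}_P(x,z_P)+\sum_{P\text{ visited and final}}\Delta(P). \tag{3.9}$$

A fixed pixel belongs to $\partial P$ for some block $P$ of side $\ell$ with probability at most $C/\ell$. We use this in both sums.

*The first sum.* Templates of blocks of side at most $H$ agree with $x$. For $\ell>H$, they are built from cubes $Q'$ of side $\ell/H$. By Proposition 3.7, the nonterminal cubes $Q'$ contribute in expectation at most

$$\frac CH\sum_{Q'\text{ not terminal}}\frac{\operatorname{err}(Q')}{\ell(Q')}\le\frac{CF^*}{K}\le C\varepsilon F^*.$$

For each terminal $Q'$, fix $Q\in\mathcal T$ with $Q'\subset11Q$ and $\ell(Q)\ge\ell(Q')$. If $\ell(Q)>\ell$, every block of side $\ell$ that meets $Q'$ has a final strict ancestor and is not visited. So only the $O(\log H)$ scales with $\ell/H\le\ell(Q)\le\ell$ matter.

Since lists contain the constants, Lemma 2.2 gives $\operatorname{err}(Q')\le(\ell/H)\mu(Q')$. By sparsity and (3.7), the terminal cubes contribute in expectation at most

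$$\frac{C\log H}{H}\sum_{Q\in\mathcal T}\mu(11Q)\le\frac{CM\log H}{H}F^*\le C\varepsilon F^*.$$

*The second sum.* Let $Q\in\mathcal T$ have side $\ell$ and main labels $\alpha,\beta$. Apply Lemma 3.2 to the at most $12^d$ blocks of side $\ell$ that meet $11Q$. Its error terms are nonnegative, so we may count these blocks whether or not they are visited.

If $Q$ is clean, (3.8) gives $\mathbb E\sum_P(g_P(\alpha)+g_P(\beta))\le C\varepsilon\ell^{d-1}$. By (3.4), the pixels with other labels add at most $C\theta\ell^{d-1}$ in expectation. If $Q$ is not clean, we use $g_P(\alpha)\le G_P(x;\alpha)\le CM\ell^{d-1}$, and likewise for $\beta$. The total error for $Q$ is then at most $CM\ell^{d-1}$.

By (3.7) and Lemma 3.8, the second sum in (3.9) has expectation at most

$$C(\varepsilon+\theta+M\varepsilon^2)F^*\le C\varepsilon F^*.$$

This proves the ratio.

*Running time.* Each list member is computed in time $O(K|Q|)$ by a search over pairs consisting of a dyadic cube in $3Q$ and a counter. A block has at most

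$$\big(L+L^22^{(3K)^d}\big)^{(H+1)^d}=L^{(C/\varepsilon)^{O(d^2)}}$$

templates. The number of candidates in Step 3 obeys a bound of the same form, and each candidate is evaluated in time $O(|P|)$.

All remaining work, including that of Proposition 2.5, is dominated by minimum cuts on graphs of size proportional to the cube or block concerned. A minimum cut in a graph with $m$ edges and integer capacities at most $U$ can be computed deterministically in time $m^{1+o(1)}\log U$ [8]. Here $U=(n')^{O(1)}$, and the cubes and blocks of all pieces have total volume $O(n'\log^2n')$. This gives the stated time. Trying all $T\le2N'$ shifts in each piece gives the deterministic algorithm. ∎

**Remark 3.10.** The error in Theorem 3.9 is measured against the whole objective. Nonnegativity of the losses is essential to the proof, because Lemma 3.5 charges obstacles to region growing to the cost that $x$ pays for them. We make no claim for an error measured against the penalty term alone.

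**Remark 3.11.** The lower bound on the weights cannot be dropped unless $\mathrm P=\mathrm{NP}$, even for $d=L=3$. Take a three-terminal cut instance on $m$ vertices, with weights scaled to sum to $1/2$. In the $m\times m\times2$ grid, represent vertex $v$ by row $v$ of the first layer and column $v$ of the second, joined at $(v,v)$. Give these edges weight $1$. Put the weight of each edge $uv$ with $u<v$ on the vertical edge at $(u,v)$, and give all other edges weight $0$. Charge loss $1$ for a wrong label at a terminal. For the $\ell_0$ penalty, labelings of cost below $1$ are then exactly the three-terminal cuts, and this problem is MAX SNP-hard [11].

## 4. Consequences for signal and image denoising

We return to the models of Section 1, with $d$ fixed and rational data. The first result covers the $\ell_1$, check and censored losses. It also covers the proximal problem for $\|D\cdot\|_0$.

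**Corollary 4.1.** Problem (SCP) over $x\in\mathbb R^n$ has a deterministic polynomial-time approximation scheme in each of these cases:

- (i) every $f_i\ge0$ is an explicitly given continuous piecewise linear function;
- (ii) $f_i(t)=h(t-b_i)$, where $h$ is the squared loss or a Huber loss.

*Proof.* After division by $\lambda_0$, the restriction of (SCP) to a finite label set satisfies Assumption 2.1 with $\kappa=1$. It remains to choose the labels.

(i) On a level set of $x$, the total loss is a nonnegative piecewise linear function of the common value. It is constant or is minimized at a breakpoint. Changing this value creates no jump. Thus the breakpoints, together with $0$, suffice as labels.

(ii) Since $h(2t)\le4h(t)$, there is a power of two $R$ with $2d\lambda_0\le h(R)\le8d\lambda_0$. A minimizer satisfies $|x_i-b_i|\le R$, because otherwise resetting $x_i=b_i$ would improve it. By convexity, the slope of $h$ on $[-2R,2R]$ is at most $h(4R)/(2R)\le C\lambda_0/R$ in absolute value.

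Rounding down to multiples of $\varepsilon R/n$ therefore creates no jump and adds at most $C\varepsilon\lambda_0$. Only $O(n^2/\varepsilon)$ such multiples lie within $2R$ of the data. A nonconstant minimizer has value at least $\lambda_0$, and the best constant can be computed exactly. ∎

**Corollary 4.2.** Fix $L$, $\nu$ and $\varepsilon$, and suppose that the ratios of the sides of $\Omega$ are bounded. An expected ratio of $1+\varepsilon$ is attainable in time $n^{1+o(1)}$ for:

- (i) $\min_{x\in\mathbb R^n}\|x-b\|_1+\lambda_0\|Dx\|_0$ with $b\in\{0,\dots,L-1\}^n$;
- (ii) problems (SCP) and (SCP$_{\rm R}$) over $\{0,\dots,L-1\}^n$, with arbitrary nonnegative losses.

*Proof.* For (i), the proof of Corollary 4.1(i) shows that the $L$ gray levels suffice. For (SCP$_{\rm R}$), put $\nu'=\max\{1,\nu\}$ and multiply the objective by $\nu'/\lambda_0$. The penalty becomes the metric $\min\{|\alpha-\beta|,\nu'\}$, so Assumption 2.1 holds with $\kappa=\lceil\nu'\rceil$. In all cases Theorem 3.9 applies with $N^d=O(n)$. ∎

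## 5. Conclusions

We have shown that cardinality penalized problems on grids can be solved to any fixed relative accuracy in polynomial time, in every fixed dimension and for arbitrary nonnegative separable losses on a finite label set. The same holds for all metric penalties of bounded aspect ratio, and for the standard denoising losses over the reals. No rank condition on $D$ is needed. For a fixed number of gray levels and a grid with comparable sides, the time is almost linear.

The result concerns complexity. Its dependence on $\varepsilon$ is far too large for direct use, and we report no numerical experiments. Improving this dependence, and treating the capped-$\ell_1$ penalty over real values, are not addressed here.
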